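# On the Limit Map of Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that almost every trajectory of mean-field Stein variational gradient descent (SVGD) converges. The setting is the torus in any dimension, with a smooth positive target and a $C^2$ kernel of Matérn or Riesz type. If the initial Kullback–Leibler (KL) divergence is $\epsilon^2$, then the expected length of a trajectory over the infinite time horizon is at most $A_1\epsilon+A_2\epsilon^2$. The constants depend only on the target and the kernel. The initial density need not be smooth, bounded, positive or close to the target. Hence the flow maps converge to a transport map. We show that this map is invertible on a set of full measure. For $C^4$ kernels and almost everywhere continuous initial densities, it also satisfies the likelihood formula of a continuous normalizing flow. Earlier estimates yield a limit map for these kernels only for regular data near the target.

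**Keywords:** Stein Variational Gradient Descent, Transport Map, KL Evolution Identity, Score Error, Finite Length

## 1 Introduction

We show that mean-field SVGD, run for infinite time, defines an invertible map from its initial distribution to its target. We also bound the distance its particles travel in terms of the initial KL divergence.

SVGD (Liu and Wang, 2016) is a deterministic sampler. Like a flow matching model, it moves samples along an ordinary differential equation (ODE). A flow matching model stops at time one, and its time-one map is the generator. SVGD has no terminal time. It defines a generator only if its particles come to rest.

The global convergence theory of SVGD concerns the *law* of a particle (Liu, 2017; Lu, Lu and Nolen, 2019; Korba et al., 2020). Convergence of laws, in any metric, does not decide whether particles come to rest, because they can circulate while their law stays fixed. For the Fokker–Planck flow, the log-Sobolev inequality bounds the length of trajectories (Otto and Villani, 2000). Its Stein analogue fails for regular kernels (Duncan et al., 2023). The closest result is due to Chizat et al. (2026a), who work on the torus with Riesz-type kernels. They show that the Lipschitz norm of the velocity is integrable in time, which yields a limit map. They assume that the initial density is Sobolev regular and close to the target. For general data this integrability is false (Proposition 5.1).

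Our likelihood formula draws on the analysis of flow matching by Su, Hu, Pi and Liu (2025). They pair the KL evolution identity with an evolution equation for the score error. They estimate that error in a weighted $L^2$ norm, integrate the transport term by parts, and close with Grönwall's inequality. Their constants are exponential in the time-integrated Lipschitz norm, so the argument does not extend directly to infinite time. Our length bound rests on a similar weighted estimate for the density error around a single particle, one frequency at a time. The KL identity then shows that a typical particle meets only a finite amount of dissipation, and this replaces the global Lipschitz bound.

**Contributions.**

- **Length Bound and Limit Map.** For every initial density with finite KL divergence $\epsilon^2$, the expected trajectory length is at most $A_1\epsilon+A_2\epsilon^2$ (Theorem 3.1). The flow maps converge almost everywhere to a map $T$ that transports the initial law to the target.
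- **Invertibility and Likelihood.** The map $T$ is injective on a set of full measure, with a quantitative distortion bound (Theorem 4.1). Under slightly stronger assumptions, the divergence accumulated along almost every trajectory converges to the exact log-likelihood difference (Theorem 4.2).

**Organization.** Section 2 defines the flow and the frequency decomposition. Section 3 states the length bound. Section 4 studies the limit map. Section 5 discusses the scope of the results. Appendix A reviews related work, and Appendix B contains all proofs.

**Notation.** Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with geodesic distance $|x-y|$ and Sobolev spaces $H^r$. We write $A\lesssim B$ if $A\le CB$. Unless stated otherwise, constants depend only on $d$, the target and the kernel. Expectations are over the starting point $x\sim\rho_0$.

## 2 Preliminaries

### 2.1 Stein Variational Gradient Descent

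**Mean-Field Flow.** Let $p=e^{-V}$ be the target density. Let $K$ be convolution with a kernel $k$, and let $m(\xi)$ be its Fourier multiplier. Mean-field SVGD is the system
$$
\dot X_t(x)=u_t(X_t(x)),\qquad X_0(x)=x,\qquad \rho_t=(X_t)_\#\rho_0,
$$
$$
u_t(y)=-\int\big[\nabla k(y-y')+k(y-y')\nabla V(y')\big]\rho_t(y')\,dy'.
$$
For $k\in C^2$ and smooth $V$, the integrand is $C^1$ in $(y,y')$. The system therefore has a unique global solution (Dobrushin, 1979), and each $X_t$ is a $C^1$ diffeomorphism. We use the version of the density given by
$$
\rho_t(X_t(x))=\rho_0(x)\exp\Big(-\int_0^t\operatorname{div}u_\tau(X_\tau(x))\,d\tau\Big).\tag{2.1}
$$

**Score Error.** Put $h_t=\rho_t-p$ and
$$
G_t=\nabla h_t+h_t\nabla V=p\,\nabla(\rho_t/p),\qquad D(t)=\langle G_t,KG_t\rangle .
$$
For smooth positive $\rho_t$, we have $G_t=\rho_t(\nabla\log\rho_t-\nabla\log p)$. Thus $u_t=-KG_t$ is a smoothed score error, and $D$ is the squared kernel Stein discrepancy.

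### 2.2 Frequency Decomposition

Fix a smooth, radial, nonincreasing function $\phi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For $j\ge0$, let $P_{\le j}$ have multiplier $\phi(2^{-j}\xi)$. For $j<0$, put $P_{\le j}=0$. Define
$$
P_j=P_{\le j}-P_{\le j-1},\qquad P^j=\sum_{|k-j|\le2}P_k .
$$
Omitting time, we write $h_j=P_jh$, $h_{\le j}=P_{\le j}h$, $h^j=P^jh$ and $u_j=P_ju$. From now on, $i,j,k,J$ denote frequency indices.

## 3 Length Bound for SVGD

This section bounds the length of trajectories. We work under two assumptions throughout the paper.

**Assumption 3.1 (Target and Initialization).** $V\in C^\infty(\mathbb T)$, and $\epsilon^2:=\mathrm{KL}(\rho_0\|p)<\infty$.

**Assumption 3.2 (Kernel).** For some $s>d/2+1$, the multiplier extends to a smooth even function $m:\mathbb R^d\to[0,\infty)$ such that
$$
|\partial^\alpha m(\xi)|\le C_\alpha(1+|\xi|)^{-2s-|\alpha|}\ \text{ for all }\alpha,\qquad m(\xi)\ge c|\xi|^{-2s}\ \text{ for }|\xi|\ge1 .
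$$

Assumption 3.2 covers the periodic Matérn kernels of any bandwidth and the Riesz kernels. Within these families, $s>d/2+1$ is exactly the condition that the kernel be $C^2$. We set
$$
a=2s-2>d,\qquad \gamma_j=2^{-aj}.
$$
Near the target, frequency $2^j$ relaxes at a rate of order $\gamma_j$.

We first apply the KL evolution identity (Albergo et al., 2023; Su et al., 2025) with the stationary target as the second path. This gives the dissipation formula of Liu (2017). The Sobolev comparison is as in Chizat et al. (2026a).

**Lemma 3.1 (KL Evolution Identity for SVGD).** For all $t\ge0$,
$$
\mathrm{KL}(\rho_t\|p)+\int_0^tD(\tau)\,d\tau=\epsilon^2,\qquad \|h_t\|_{H^{1-s}}^2+\|u_t\|_{H^s}^2\lesssim D(t).
$$

*Proof.* See Appendix B.1. ∎

So the speed is square integrable in time. That alone does not bound length. For example, the field $(1+t)^{-1}(1,0,\dots,0)$ is square integrable and preserves the uniform law, but none of its trajectories converges. We need integrability of the first power. We obtain it first in a very weak norm.

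**Lemma 3.2 (Integrability of Low Frequencies).** The function $\ell(t):=\|h_t\|_{H^{-5a}}$ satisfies $\int_0^\infty\ell\,dt\lesssim\epsilon+\epsilon^2$.

*Proof.* See Appendix B.2. ∎

We measure the remaining frequencies near one particle.

**Definition 3.1 (Local Amplitudes).** Let $N=s+2d+1$, and let $R\ge1$ be the constant fixed in Appendix B.4. Along the trajectory $X=X_t(x)$, put
$$
\chi_j(y)=\big(1+2^j|y-X|/R\big)^{-N},\qquad \|f\|_j=2^{jd/2}\|\chi_jf\|_{L^2},\qquad b_j=\|h_j\|_j .
$$
For $J\ge0$, let $\theta_j=\min\{1,2^{-2a(j-J)}\}$ and define
$$
B_J=\sum_{j\ge0}\theta_jb_j,\qquad \sigma_J=\ell+\sum_{j\le J}\gamma_jb_j,\qquad \sigma=\ell+\sum_{j\ge0}\gamma_jb_j .
$$

Here $B_J$ measures the density error around the particle at scales above $2^{-J}$. The quantity $\sigma$ controls the velocity gradient at the particle. The next lemma is the main estimate.

**Lemma 3.3 (Dissipation along a Trajectory).** There are constants $\beta\in(0,1]$ and $c,C>0$, and a measurable function $g_t(x)\ge\ell(t)$, such that
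$$
\mathbb E\int_0^\infty g_t\,dt\le C(\epsilon+\epsilon^2).\tag{3.1}
$$
For every $x$ and $J$, the function $B_J$ is Lipschitz in time and satisfies
$$
\gamma_JB_J^2\le C(1+B_J)\,g\qquad\text{for all }t,\tag{3.2}
$$
$$
\dot B_J+c\,\sigma_J\le Cg\qquad\text{for almost every }t\text{ with }B_J\le\beta.\tag{3.3}
$$

*Proof.* See Appendices B.3 and B.4. ∎

By (3.3), a small local error is damped, up to an integrable forcing. By (3.2), a large local error costs dissipation for as long as it lasts. Together the two cases cover all times, so no smallness assumption is needed.

**Theorem 3.1 (Length Bound and Limit Map).** Under Assumptions 3.1 and 3.2, there are constants $A_1,A_2$, depending only on $d$, $V$ and the kernel, such that
$$
\mathbb E\int_0^\infty|\dot X_t|\,dt\le A_1\epsilon+A_2\epsilon^2 .
$$
Consequently, $T(x)=\lim_{t\to\infty}X_t(x)$ exists for $\rho_0$-almost every $x$, and $T_\#\rho_0=p$.

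*Proof.* See Appendix B.5. ∎

The order $\epsilon$ is optimal as $\epsilon\to0$. Take $\rho_0=p(1+\alpha f)$, where $f\ne0$ is smooth, $\int pf=0$, and $\alpha>0$ is small. Then $\epsilon^2\le\alpha^2\int pf^2$. The expected length is at least $\mathbb E[f(x)-f(T(x))]/\mathrm{Lip}(f)=\alpha\int pf^2/\mathrm{Lip}(f)$.

## 4 Invertibility and Likelihood of the Limit Map

A limit of diffeomorphisms can merge points, and its Jacobian determinants need not converge. This section excludes both failures for typical particles. Define
$$
\Omega=\Big\{x:\int_0^\infty g_t(x)\,dt<\infty\Big\},\qquad t_J=2^{aJ},\qquad \eta_J(x)=\int_{t_J/2}^{t_{J+1}}g_t(x)\,dt .
$$
By (3.1), $\rho_0(\Omega)=1$. The intervals $[t_J/2,t_{J+1}]$ have bounded overlap, so $\sum_J\eta_J<\infty$ on $\Omega$. Every particle in $\Omega$ eventually stays in the damped regime.

**Lemma 4.1 (Eventual Smallness).** Let $x\in\Omega$. For all sufficiently large $J$, depending on $x$,
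$$
\sup_{[t_J,t_{J+1}]}B_J+\int_{t_J}^{t_{J+1}}\sigma\,dt\lesssim\sqrt{\eta_J}.\tag{4.1}
$$
Moreover, $\Gamma(x):=\sup_{J\ge0}(1+J)^{-1/2}\int_0^\infty\sigma_J\,dt$ is finite.

*Proof.* See Appendix B.6. ∎

**Theorem 4.1 (Invertibility).** Write $X_\infty=T$. There is a measurable function $\Xi:\Omega\to[0,\infty)$ such that, for all distinct $x,x'\in\Omega$ and all $t\in[0,\infty]$,
$$
\left|\log\frac{|X_t(x)-X_t(x')|}{|x-x'|}\right|\le\big(\Xi(x)+\Xi(x')\big)\sqrt{\log\Big(e+\frac1{|x-x'|}\Big)} .
$$
In particular, $T$ is injective on $\Omega$. Its restriction to each set $\{\Xi\le n\}$, and the inverse of that restriction, are Hölder continuous with every exponent below one.

*Proof.* See Appendix B.7. ∎

**Theorem 4.2 (Likelihood Formula).** Suppose also that $s>d/2+2$. Let $x\in\Omega$ be a point at which $\rho_0$ is continuous and positive. Then
$$
\log p(T(x))=\log\rho_0(x)-\lim_{t\to\infty}\int_0^t\operatorname{div}u_\tau(X_\tau(x))\,d\tau .
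$$
If $\rho_0$ is continuous almost everywhere, the formula holds for $\rho_0$-almost every $x$.

*Proof.* See Appendix B.8. ∎

Equivalently, the importance weight $p/\rho_t$ carried by the particle tends to one. Such weights are used by Han and Liu (2017).

The proof rests on the score-error equation of Su et al. (2025). By time $t$, local averages of $\rho_t$ around the particle match those of $p$ down to the scale $t^{-1/a}$. Grönwall's inequality shows that the score error created by the flow is $o(t^{1/a})$ on a ball of that size. The density is therefore almost constant on the ball, and so is close to its average.

## 5 Discussion and Conclusion

Mean-field SVGD on the torus defines an invertible generator from every initial density of finite KL divergence. The bound on its expected path length uses no functional inequality between KL divergence and Stein discrepancy.

The results have limits. They concern continuous time and the mean-field equation. They do not cover Gaussian kernels, whose multipliers decay faster than any power. They do not cover $\mathbb R^d$, because Lemma 3.2 uses compactness. We prove neither a rate in $t$ nor differentiability of $T$.

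Finally, localization to one trajectory is needed. The global quantity that appears in the Grönwall arguments of Su et al. (2025) and Chizat et al. (2026a) can be infinite, even for smooth data.

**Proposition 5.1 (The Lipschitz Norm Need Not Be Integrable).** If $\rho_0$ vanishes on a ball, then $\int_0^\infty\|\nabla u_t\|_\infty\,dt=\infty$.

*Proof.* See Appendix B.9. ∎

## Impact Statement

This paper analyzes an existing sampler and introduces no model or data set.

# Appendix

## A Related Work

**Long-Time Behavior of SVGD.** Liu (2017) identifies SVGD as a gradient flow of the KL divergence. Lu, Lu and Nolen (2019) prove well-posedness and weak convergence on $\mathbb R^d$. Korba et al. (2020) bound the time-averaged Stein discrepancy. Carrillo et al. (2024) obtain exponential convergence for kernels with a Coulomb singularity.

Chizat et al. (2026a,b) prove polynomial rates on the torus. For SVGD with $s>1$, they require $\rho_0\in H^\gamma$ with $\gamma>\max\{d/2,s-1\}$, and a KL divergence below a threshold that depends on $\|\rho_0\|_{H^\gamma}$. They allow rougher kernels and targets than we do, and they obtain rates. Theorems 3.1 and 4.1 need neither of their conditions on $\rho_0$.

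For a uniform target, SVGD is the Wasserstein gradient flow of an interaction energy. For spectrally nonnegative energies, Lin and Rigollet (2026) prove global energy decay at rate $o(1/t)$. This gives length $o(1)$ on each interval $[t,2t]$, which need not be summable.

**Limits of Flow Maps.** Kim and Milman (2012) construct a transport map from the infinite-time Fokker–Planck flow. Lavenant and Santambrogio (2022) show that this map is in general not optimal. Cozzi and Santambrogio (2025) study the corresponding question for the sliced-Wasserstein flow. We know of no earlier nonperturbative construction for SVGD with the kernels considered here.

**Techniques.** For Theorem 4.2, we take the score-error argument from Su et al. (2025), who pair it with the KL identity. C. Lu et al. (2022) use a related pairing for diffusion ODEs. The principle that small local dissipation forces local regularity is that of Caffarelli, Kohn and Nirenberg (1982). Vasseur (2010) applies it along trajectories. The commutator decomposition is standard (Bahouri et al., 2011). The logarithmic distance in Appendix B.7 comes from Crippa and De Lellis (2008).

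## B Proofs in the Main Text

### B.1 Proof of Lemma 3.1

Since $s-1>d/2$, we have $\rho_t\in H^{1-s}$, $G_t\in H^{-s}$ and $u_t\in H^s\subset C^1$. By (2.1), wherever $\rho_0>0$,
$$
\frac d{dt}\log\frac{\rho_t}{p}(X_t)=-(\operatorname{div}u_t-u_t\cdot\nabla V)(X_t).\tag{B.1}
$$
The right side is bounded, and its expectation is $\langle G_t,u_t\rangle=-D(t)$. Integrating in time gives the identity.

The upper bound on $m$ gives $\|u\|_{H^s}^2\lesssim D$. Let a bar denote the Lebesgue mean, and put $f=\rho/p$. The lower bound on $m$ gives $\|G-\bar G\|_{H^{-s}}^2\lesssim D$. Since $\langle G,1/p\rangle=\int\nabla f=0$, also $|\bar G|^2\lesssim D$. As $\nabla f=G/p$, it follows that $\|f-\bar f\|_{H^{1-s}}^2\lesssim D$. Finally, $\int pf=1$ gives $|\bar f-1|^2\lesssim D$. The bound on $h=p(f-1)$ follows. ∎

### B.2 Proof of Lemma 3.2

Put $\Lambda=-\Delta K$ and $\mathcal Rf=\nabla p\cdot\nabla Kf+\operatorname{div}(pK(f\nabla V))$. These operators have orders $-a$ and $-a-1$. The continuity equation reads
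$$
\partial_th+\operatorname{div}(hu)=-p\Lambda h+\mathcal Rh.\tag{B.2}
$$
Consider the linearized operator
$$
Lf=-p^{-1}\operatorname{div}\big(pK(p\nabla f)\big)=\Lambda(pf)-p^{-1}\mathcal R(pf).
$$
For every $r$, the first term on the right is Fredholm of index zero from $H^r$ to $H^{r+a}$, and the second is compact.

If $Lf=0$, the same formula shows that $f$ gains one derivative. By iteration $f$ is smooth. Then $\langle p\nabla f,K(p\nabla f)\rangle=0$, and the argument of Appendix B.1 shows that $f$ is constant.

Let $H_0^r=\{f\in H^r:\int pf=0\}$. The range of $L$ has codimension one and lies in $H_0^{r+a}$. Hence $L:H_0^r\to H_0^{r+a}$ is an isomorphism.

On $H^0_0$ with the inner product of $L^2(p)$, the operator $L$ is self-adjoint and positive. It is Hilbert–Schmidt because $a>d/2$. Let $\psi_n$ be an orthonormal eigenbasis, with eigenvalues $\lambda_n>0$. Then $\sum_n\lambda_n^2<\infty$. Since $s\le2a$, we also have $\|\psi_n\|_{H^s}\lesssim\lambda_n^{-2}$.

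The coefficients $c_n=\int h\psi_n$ satisfy
$$
\dot c_n=\int\rho\,u\cdot\nabla\psi_n=-\lambda_nc_n+\int h\,u\cdot\nabla\psi_n .
$$
The space $H^{s-1}$ is an algebra, so Lemma 3.1 bounds the last integral by $C\lambda_n^{-2}D$. Pinsker's inequality gives $|c_n(0)|\lesssim\lambda_n^{-2}\epsilon$. Therefore $\int_0^\infty|c_n|\,dt\lesssim\lambda_n^{-3}(\epsilon+\epsilon^2)$. The lemma follows from
$$
\ell\lesssim\|L^5(h/p)\|_{L^2(p)}\le\sum_n\lambda_n^5|c_n| .\qquad∎
$$

### B.3 Local Estimates

Fix a trajectory $X=X_t(x)$. Write
$$
\langle y\rangle_j=1+2^j|y-X|,\qquad \tilde b_j=\sum_{|k-j|\le2}b_k,\qquad W_j(y)=2^{jd}(1+2^j|y|)^{-A}.
$$
The exponent $A$ may be taken as large as needed.

By Poisson summation, a multiplier supported in $|\xi|\lesssim2^j$, whose derivatives of each order $n$ are $O(2^{j(r-n)})$, has kernel $O(2^{jr}W_j)$. Also $W_j*W_j\lesssim W_j$. We have $\langle y\rangle_j\le\langle y'\rangle_j(1+2^j|y-y'|)$. Young's inequality and Cauchy–Schwarz therefore give
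$$
\|W_j*|f|\|_j\lesssim\|f\|_j,\qquad (W_j*|f|)(y)\lesssim\langle y\rangle_j^N\|f\|_j .\tag{B.3}
$$
The norms $\|\cdot\|_j$ and $\|\cdot\|_{j+1}$ are uniformly equivalent. In particular, $\|h^j\|_j\lesssim\tilde b_j$.

**Linear Operators.** Let $\mathcal A$ be a finite sum of compositions of derivatives, $K$, and multiplications by smooth functions, of total order at most $r$. Then for every $M$,
$$
|P_j\mathcal Ah|\lesssim_M2^{jr}\,W_j*|h^j|+2^{-Mj}\ell.\tag{B.4}
$$
To see this, note that the Fourier matrix of such a composition is $O((1+|\xi'|)^r(1+|\xi-\xi'|)^{-M'})$ for every $M'$. This remains true, uniformly in $j$, if copies of $P^j$ are inserted between the factors. If $\xi$ lies in the frequency support of $P_j$ and $\xi'$ in that of $1-P^j$, then $|\xi-\xi'|\gtrsim2^j+|\xi'|$. We may therefore insert $P^j$ to the right of each factor, one at a time, with uniform error $O(2^{-Mj}\ell)$. The kernel bound for each localized multiplier then gives (B.4).

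The commutator $[P_j,p]\Lambda h$ obeys the same bound with $r=-a-1$. Indeed, we may replace $h$ by $h^j$ as above, and the kernel of $[P_j,p]$ is $O(2^{-j}W_j)$.

**Velocity Near the Particle.** The map $h\mapsto u$ has order $-a-1$. By (B.3) and (B.4), for $n=0,1,2$ and $|y-X|\le2^{-k}$,
$$
|\nabla^nu_k(y)|\lesssim2^{k(n-1)}\alpha_k,\qquad \alpha_k:=\gamma_k\tilde b_k+2^{-k}\ell .\tag{B.5}
$$
Note that $\sum_k\alpha_k\lesssim\sigma$.

**Local Averages.** Fix $\Psi\in C_c^\infty(\{|y|<2\})$ and put $\Psi_r=r^{-d}\Psi(\cdot/r)$. For $2^{-J-1}\le r\le1$,
$$
|\Psi_r*h(X)|\lesssim_\Psi B_J.\tag{B.6}
$$
If $2^jr\le1$, then (B.3) and $h_j=P^jh_j$ give $|\Psi_r*h_j(X)|\lesssim b_j\lesssim\theta_jb_j$.

If $2^jr>1$, write $h_j=\Delta^nH_j$ with $|H_j|\lesssim2^{-2nj}W_j*|h_j|$. Integration by parts and (B.3) give $|\Psi_r*h_j(X)|\lesssim(2^jr)^{N-2n}b_j$. For $2n\ge N+2a$, this is $O(\theta_jb_j)$. Summing over $j$ proves (B.6).

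In particular, take $\Psi\ge0$ equal to one on the unit ball. Then
$$
\mu_j:=2^{jd}\int_{|y-X|\le2^{-j}}\rho(y)\,dy\lesssim1+B_J\qquad(j\le J).\tag{B.7}
$$

**Local Dissipation.** Fix $\delta\in(0,1]$ with $d+\delta<a$. If $s>d/2+2$, require $d+\delta<a-2$. Define
$$
e_k=\gamma_k|h_{\le k+6}|^2+2^{2ks}|u_k|^2,\qquad E_j=\sum_k2^{-\delta|k-j|}e_k,
$$
$$
\omega_j(y)=2^{jd}(1+2^j|y|)^{-d-1},\qquad z_j=(\omega_j*E_j)(X).
$$
By Plancherel's theorem and Lemma 3.1,
$$
\sum_j\int E_j\lesssim\|h\|_{H^{1-s}}^2+\|u\|_{H^s}^2\lesssim D.\tag{B.8}
$$
We have $h_j=P_jh_{\le j+6}$, $h^j=P^jh_{\le j+6}$ and $u_j=P^ju_j$. Cauchy–Schwarz thus gives, at every point $y$,
$$
\gamma_j\big(|h_j|^2+|h^j|^2\big)+\sum_{n=0}^22^{2j(s-n)}|\nabla^nu_j|^2\lesssim\omega_j*E_j\le z_j\langle y\rangle_j^{d+1}.\tag{B.9}
$$
Directly from the definitions,
$$
\omega_k*E_k\le2^{(k-J)(d+\delta)}\,\omega_J*E_J\qquad(k\ge J).\tag{B.10}
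$$

### B.4 Proof of Lemma 3.3

**Step 1: The function $g$.** Define
$$
g=\ell+\sum_{j\ge0}\frac{z_j}{1+\mu_j}.
$$
Partition $\mathbb T$ into equal cubes $Q$ with diameter at most $2^{-j}$ and side comparable to $2^{-j}$. If $X\in Q$, then $\mu_j\ge2^{jd}\rho_t(Q)$. The values of $\omega_j*E_j$ on one cube are comparable to each other. Since $X\sim\rho_t$,
$$
\mathbb E\frac{z_j}{1+\mu_j}\le\sum_Q2^{-jd}\sup_Q(\omega_j*E_j)\lesssim\int E_j .
$$
Now (B.8) and Lemmas 3.1 and 3.2 give (3.1).

By (B.7),
$$
Z_J:=\sum_{j\le J}z_j\lesssim(1+B_J)\,g.\tag{B.11}
$$
Next, (B.9) gives $b_j\lesssim\gamma_j^{-1/2}\sqrt{z_j}$. We sum this bound, using (B.10) and $d+\delta<a$ for $j>J$. The result is
$$
B_J\lesssim\gamma_J^{-1/2}\sqrt{Z_J},\qquad \sigma-\sigma_J\lesssim\gamma_J^{1/2}\sqrt{Z_J}.\tag{B.12}
$$
The first bound and (B.11) prove (3.2).

**Step 2: An energy identity for one frequency.** The density $\rho$ has mass one and $u$ is uniformly bounded. Hence $b_j\lesssim2^{jd}$, and $b_j$ is Lipschitz in time with constant $O(2^{j(d+1)})$. Since $a>d$, it follows that $\sigma$ is bounded. Since $2a>d+1$, the series $B_J$ is Lipschitz and can be differentiated termwise almost everywhere.

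Fix $j$ and put $v=P_{\le j-4}u$. Applying $P_j$ to (B.2) gives
$$
\partial_th_j+v\cdot\nabla h_j+p\Lambda h_j=F_1-F_2-F_3,
$$
where
$$
F_1=P_j\mathcal Rh-[P_j,p]\Lambda h,\qquad F_2=P_j\operatorname{div}(hv)-v\cdot\nabla h_j,\qquad F_3=\sum_{k\ge j-3}P_j\operatorname{div}(hu_k).
$$
The weight satisfies $\partial_t\chi_j=-u(X)\cdot\nabla\chi_j$. Integrating the transport term by parts, we obtain
$$
2^{-jd}\,b_j\dot b_j=\underbrace{-\int p\chi_j^2h_j\Lambda h_j}_{(\mathrm I)}+\underbrace{\int h_j^2\Big[\tfrac12\chi_j^2\operatorname{div}v+\chi_j\nabla\chi_j\cdot(v-u(X))\Big]}_{(\mathrm{II})}+\underbrace{\int\chi_j^2h_j(F_1-F_2-F_3)}_{(\mathrm{III})}.
$$

**Step 3: The velocity gradient away from the particle.** Define
$$
\zeta_j=\sum_{i\le j}2^{i-j}\sqrt{z_i},\qquad \Theta(y)=\sigma+\gamma_j^{1/2}\zeta_j\langle y\rangle_j^{s+(d+1)/2}.
$$
We claim that
$$
|\nabla v|\lesssim\Theta,\qquad \|\Theta h_j\|_j+\|\Theta h^j\|_j\lesssim\sigma\tilde b_j+\zeta_j^2.\tag{B.13}
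$$
Let $i\le j$. If $|y-X|\le2^{-i}$, then $|\nabla u_i(y)|\lesssim\alpha_i$ by (B.5). Otherwise $\langle y\rangle_j\ge2^{j-i}$. Since $\gamma_i^{1/2}=\gamma_j^{1/2}2^{(j-i)(s-1)}$, the bound (B.9) then gives
$$
|\nabla u_i(y)|\lesssim\gamma_i^{1/2}\sqrt{z_i}\,\langle y\rangle_j^{(d+1)/2}\le\gamma_j^{1/2}\,2^{i-j}\sqrt{z_i}\,\langle y\rangle_j^{s+(d+1)/2}.
$$
Summing over $i$ proves the first claim. The second follows from (B.9), because $\sqrt{z_j}\le\zeta_j$ and $\|\langle\cdot\rangle_j^{s+d+1}\|_j\lesssim1$ by the choice of $N$.

**Step 4: The three terms.**

*Term (I).* Let $j\ge2$, and let $\tilde\phi_j\in[0,1]$ be the multiplier of $P_{j-1}+P_j+P_{j+1}$. Let $\Lambda_j$ have multiplier $\gamma_j+\tilde\phi_j(\xi)(|\xi|^2m(\xi)-\gamma_j)$. Then $\Lambda_jh_j=\Lambda h_j$ and $\Lambda_j\ge c_0\gamma_j$ for some $c_0>0$. The operator $\Lambda_j-\gamma_j$ has kernel $O(\gamma_jW_j)$.

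The weight $\kappa=\sqrt p\,\chi_j$ satisfies
$$
\Big|\frac{\kappa(y)}{\kappa(y')}-1\Big|\le C\big(R^{-1}+2^{-j}\big)\big(1+2^j|y-y'|\big)^{N+1},
$$
with $C$ independent of $R$. Commuting $\kappa$ with $\Lambda_j$ and using Young's inequality gives
$$
-(\mathrm I)\ge\gamma_j\big(c_0-CR^{-1}-C2^{-j}\big)\|\kappa h_j\|_{L^2}^2,
$$
again with $C$ independent of $R$. We now fix $R$ so that $CR^{-1}\le c_0/2$. Then
$$
2^{jd}(\mathrm I)\le-c\gamma_jb_j^2+C2^{-j}\gamma_jb_j^2 .
$$
For $j\le1$, this holds after increasing $C$, because $|(\mathrm I)|\lesssim b_j^2$ by (B.3).

*Term (II).* We have $|\nabla\chi_j|\le N\chi_j/(2^{-j}+|y-X|)$. By (B.13) and (B.5),
$$
|v(y)-u(X)|\le|v(y)-v(X)|+\sum_{k\ge j-3}|u_k(X)|\lesssim|y-X|\,\Theta(y)+2^{-j}\sigma .
$$
Therefore $2^{jd}|(\mathrm{II})|\lesssim b_j\|\Theta h_j\|_j\lesssim b_j(\sigma\tilde b_j+\zeta_j^2)$.

*Term (III).* By Cauchy–Schwarz, it suffices to bound each $\|F_n\|_j$.

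- For $F_1$, the bounds (B.3) and (B.4) give $\|F_1\|_j\lesssim2^{-j}(\gamma_j\tilde b_j+\ell)$.

- For $F_2$, the frequencies of $v$ are at most $2^{j-3}$, so $P_j(hv)=P_j(h^jv)$. If $\Pi_j$ is the kernel of $P_j$, then
$$
F_2(y)=\int\nabla\Pi_j(y-y')\cdot\big(v(y')-v(y)\big)h^j(y')\,dy' .
$$
By (B.13), $|v(y')-v(y)|\lesssim|y-y'|\,\Theta(y')(1+2^j|y-y'|)^N$. Hence $|F_2|\lesssim W_j*(\Theta|h^j|)$, and $\|F_2\|_j\lesssim\sigma\tilde b_j+\zeta_j^2$.

- For $F_3$, frequency supports give $P_j(hu_k)=P_j(h_{\le k+6}u_k)$ when $k\ge j-3$. Since $\gamma_k^{1/2}2^{ks}=2^k$, we have $|h_{\le k+6}||u_k|\le2^{-k}e_k$. Thus
$$
|F_3|\lesssim\sum_{k\ge j-3}2^{j-k}\,W_j*e_k\lesssim\omega_j*E_j .
$$
By (B.9), $\|F_3\|_j\lesssim z_j\le\zeta_j^2$.

Collecting the terms and dividing by $b_j$, we find for almost every $t$ that
$$
\dot b_j+c\gamma_jb_j\le C\big(\sigma\tilde b_j+\zeta_j^2+2^{-j}\gamma_j\tilde b_j+2^{-j}\ell\big).\tag{B.14}
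$$
On the set where $b_j=0$, we have $\dot b_j=0$ almost everywhere, so (B.14) holds there too.

**Step 5: Summation.** Multiply (B.14) by $\theta_j$ and sum over $j$. Neighboring weights are comparable, so $\sum_j\theta_j\tilde b_j\lesssim B_J$. The weights are nonincreasing and $\zeta_j^2\lesssim\sum_{i\le j}2^{i-j}z_i$. With (B.10), this gives $\sum_j\theta_j\zeta_j^2\lesssim\sum_j\theta_jz_j\lesssim Z_J$.

For any fixed $j_0$, we have $b_j\le C_{j_0}\ell$ when $j\le j_0$. Hence
$$
\sum_j\theta_j2^{-j}\gamma_j\tilde b_j\le C2^{-j_0}\sum_j\theta_j\gamma_jb_j+C_{j_0}\ell .
$$
We choose $j_0$, independently of $J$, so that the damping term absorbs the first term on the right. We obtain
$$
\dot B_J+c\sigma_J\le C(\sigma B_J+Z_J+\ell)\le C'(\sigma_JB_J+Z_J+\ell).
$$
The last step uses $(\sigma-\sigma_J)B_J\lesssim Z_J$, which follows from (B.12).

Take $\beta=\min\{1,c/(2C')\}$. When $B_J\le\beta$, the left side absorbs $C'\sigma_JB_J$, and (B.11) gives $Z_J+\ell\lesssim g$. This proves (3.3). ∎

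### B.5 Proof of Theorem 3.1

Let $\Phi_J=\min\{B_J,\beta\}$, which is Lipschitz in time.

- On $\{B_J<\beta\}$, inequality (3.3) gives $\dot\Phi_J+c\gamma_Jb_J\le Cg$ almost everywhere.
- On $\{B_J\ge\beta\}$, we have $\dot\Phi_J=0$ almost everywhere. Inequality (3.2) gives $\gamma_Jb_J\le\gamma_JB_J\le C(1+\beta^{-1})g$.

Integrating over all times yields, uniformly in $J$,
$$
\int_0^\infty\gamma_Jb_J\,dt\lesssim\Phi_J(0)+\int_0^\infty g\,dt .
$$
By (B.5), $|u(X)|\lesssim\ell+\sum_J2^{-J}\gamma_Jb_J$. Hence, for every $x$,
$$
\int_0^\infty|\dot X_t|\,dt\lesssim\sum_J2^{-J}\Phi_J(0)+\int_0^\infty g\,dt.\tag{B.15}
$$
In particular, $T(x)$ exists for every $x\in\Omega$.

It remains to average the initial term. At time zero, Minkowski's inequality gives
$$
b_j\lesssim\int|h(y)|\,\|W_j(\cdot-y)\|_j\,dy\lesssim\int|h(y)|\,2^{jd}(1+2^j|y-x|)^{-N}dy .
$$
By Pinsker's inequality, $\int b_j\,dx\lesssim\|\rho_0-p\|_{L^1}\lesssim\epsilon$. Since $\Phi_J\le1$,
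$$
\mathbb E\,\Phi_J(0)\le\|\rho_0-p\|_{L^1}+\int B_J(0)\,p\,dx\lesssim(1+J)\epsilon .
$$
Taking expectations in (B.15) and using (3.1) proves the length bound.

By dominated convergence, $\rho_t\to T_\#\rho_0$ weakly. By Lemma 3.2, $\rho_t\to p$ in $H^{-5a}$ along a sequence of times tending to infinity. Thus $T_\#\rho_0=p$. ∎

### B.6 Proof of Lemma 4.1

Let $J$ be so large that $\eta_J\le1$. Choose $t_*\in[t_J/2,t_J]$ with $g_{t_*}\le2\gamma_J\eta_J$. At this time (3.2) gives $B_J^2\lesssim(1+B_J)\eta_J$, so $B_J(t_*)\lesssim\sqrt{\eta_J}$. Until $B_J$ reaches $\beta$, inequality (3.3) gives
$$
B_J(t)+c\int_{t_*}^t\sigma_J\,d\tau\le C\sqrt{\eta_J}+C\int_{t_*}^tg\,d\tau.\tag{B.16}
$$
For large $J$, the right side stays below $\beta/2$ for all $t\ge t_*$. By continuity, (B.16) then holds for all $t\ge t_*$.

For $t\le t_{J+1}$, the right side of (B.16) is $O(\sqrt{\eta_J})$. By (B.11) and (B.12), $\sigma-\sigma_J\lesssim\sqrt{\gamma_Jg}$ for $t\ge t_*$. Cauchy–Schwarz gives
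$$
\int_{t_J}^{t_{J+1}}\sqrt{\gamma_Jg}\,dt\le2^{a/2}\sqrt{\eta_J}.\tag{B.17}
$$
This proves (4.1).

Letting $t\to\infty$ in (B.16) gives $\int_{t_J}^\infty\sigma_J\,dt\lesssim1$. Since $\sigma$ is bounded, for large $J$ we get
$$
\int_0^\infty\sigma_J\,dt\le C+\int_0^{t_J}\sigma\,dt\le C(x)+C\sum_{i<J}\sqrt{\eta_i}\le C(x)+C\Big(J\sum_i\eta_i\Big)^{1/2}.
$$
The remaining $J$ are covered because $\sigma_J$ increases with $J$. Hence $\Gamma(x)<\infty$. ∎

### B.7 Proof of Theorem 4.1

Let $\mathfrak d(t)=|X_t(x)-X_t(x')|$. Primes denote quantities along the trajectory of $x'$. We apply (B.5) with $n=1$ if $\mathfrak d\le2^{-k}$, and with $n=0$ otherwise. For every $J$,
$$
|u_k(X)-u_k(X')|\lesssim\min\{\mathfrak d,2^{-k}\}(\alpha_k+\alpha_k')\le(\mathfrak d+2^{-J})\min\{1,2^{J-k}\}(\alpha_k+\alpha_k').
$$
Moreover, $\sum_k\min\{1,2^{J-k}\}\alpha_k\lesssim\sum_{k\ge J}2^{J-k}\sigma_k$. Sum over $k$, integrate in time and apply Lemma 4.1. For all $t\in[0,\infty]$, this gives
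$$
\left|\log\frac{\mathfrak d(t)+2^{-J}}{\mathfrak d(0)+2^{-J}}\right|\lesssim(\Gamma+\Gamma')\sqrt{1+J}.\tag{B.18}
$$
If $\mathfrak d(t)$ were zero, the left side would grow linearly in $J$. So $\mathfrak d(t)>0$.

Put $U=|\log(\mathfrak d(t)/\mathfrak d(0))|$ and $U_0=\log(e+1/\mathfrak d(0))$. Take the least $J\ge0$ with $2^{-J}\le\min\{\mathfrak d(0),\mathfrak d(t)\}$. Then $1+J\lesssim U_0+U$, and (B.18) gives
$$
U\le\log2+C(\Gamma+\Gamma')\big(\sqrt{U_0}+\sqrt U\big).
$$
Young's inequality yields the stated bound with $\Xi=C(1+\Gamma)^2$. The Hölder claims follow because $\sqrt{U_0}=o(U_0)$ as $\mathfrak d(0)\to0$. ∎

### B.8 Proof of Theorem 4.2

Now the kernel is $C^4$, so $u_t$ and $X_t$ are $C^3$ in space. Write $X_t$ for $X_t(x)$.

**Step 1: The velocity on a shrinking ball.** For $t\ge1$, put $r(t)=t^{-1/a}$ and
$$
S(t)=\sup_{|y-X_t|\le r(t)}\big(|u_t(y)|+|\nabla u_t(y)|+r(t)|\nabla^2u_t(y)|\big).
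$$
Let $t\in[t_J,t_{J+1}]$, so that $2^{-J-1}\le r(t)\le2^{-J}$. By (B.5), the frequencies $k\le J$ contribute $O(\sigma)$ to $S$. For $k>J$ and $n\le2$, the bounds (B.9) and (B.10) give, on the ball,
$$
2^{-J(n-1)}|\nabla^nu_k|\lesssim2^{-(k-J)(s-n-(d+\delta)/2)}\sqrt{\gamma_Jz_J}.
$$
This is summable in $k$ by the choice of $\delta$. For large $J$, we conclude from (4.1), (B.11) and (B.17) that
$$
\int_{t_J}^{t_{J+1}}S\,dt\lesssim\sqrt{\eta_J}\longrightarrow0.\tag{B.19}
$$
These integrals are eventually below $\frac12\log2$. An interval $[\tau,t]$ is covered by at most $2+\log_2(r(\tau)/r(t))$ of the intervals $[t_J,t_{J+1}]$. Hence there is $\tau_0\ge1$ such that
$$
\exp\Big(\int_\tau^tS\Big)\le2\sqrt{r(\tau)/r(t)}\qquad(\tau_0\le\tau\le t).\tag{B.20}
$$

**Step 2: Backward trajectories.** Let $\mathcal B_t=\{y:|y-X_t|\le r(t)/4\}$. For $y\in\mathcal B_t$, let $Y_\tau$ be the trajectory with $Y_t=y$. Go backward from time $t$. As long as $|Y_\tau-X_\tau|\le r(\tau)$, Grönwall's inequality and (B.20) give
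$$
|Y_\tau-X_\tau|\le\tfrac12\sqrt{r(\tau)r(t)}\le\tfrac12r(\tau).\tag{B.21}
$$
By continuity, (B.21) holds on all of $[\tau_0,t]$. Taking $\tau=\tau_0$ shows that $Y_0\to x$ as $t\to\infty$, uniformly over $y\in\mathcal B_t$.

**Step 3: The score error.** Let $q_t$ be the image of $p$ under the time-$t$ flow map of the same field $u$. Put $w_t=\nabla\log q_t-\nabla\log p$. Equation (B.1) holds along every trajectory with $q_t$ in place of $\rho_t$. Its spatial gradient is the score-error equation
$$
(\partial_t+u\cdot\nabla)w=-(\nabla u)^\top w-\nabla(\operatorname{div}u-u\cdot\nabla V).
$$
By (B.21), the right side at $Y_\tau$ is at most $S(\tau)|w|+CS(\tau)/r(\tau)$ in norm. Grönwall's inequality and (B.20) yield
$$
r(t)\sup_{\mathcal B_t}|w_t|\le2\sqrt{r(t)r(\tau_0)}\,\|w_{\tau_0}\|_\infty+C\int_{\tau_0}^t\sqrt{\frac{r(t)}{r(\tau)}}\,S(\tau)\,d\tau .
$$
For $t\in[t_J,t_{J+1}]$, the last integral is at most $C\sum_{i\le J}2^{-(J-i)/2}\int_{t_i}^{t_{i+1}}S$. This tends to zero by (B.19). Hence the oscillation of $\log(q_t/p)$ on $\mathcal B_t$ tends to zero.

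**Step 4: From averages to the point value.** We have $\rho_t(y)=q_t(y)\,\rho_0(Y_0)/p(Y_0)$. Since $\rho_0$ is continuous and positive at $x$, Steps 2 and 3 give
$$
\rho_t(y)=(1+o(1))\,\rho_t(X_t)\qquad\text{uniformly on }\mathcal B_t .
$$
Take $\Psi\ge0$ of integral one, supported in $\{|y|<1/4\}$. By (B.6) and (4.1),
$$
(1+o(1))\,\rho_t(X_t)=\Psi_{r(t)}*\rho_t(X_t)=p(X_t)+o(1).
$$
Thus $\rho_t(X_t)\to p(T(x))$. Taking logarithms in (2.1) proves the formula. ∎

### B.9 Proof of Proposition 5.1

Suppose that $\rho_0$ vanishes on a ball of radius $r_0$ and that $I=\int_0^\infty\|\nabla u_t\|_\infty\,dt$ is finite. Then every $X_t^{-1}$ is $e^I$-Lipschitz, so each $\rho_t$ vanishes on a ball of radius $e^{-I}r_0$. Along a sequence of times tending to infinity, the centers of these balls converge. The weak limit of $\rho_t$ therefore vanishes on a ball. By Theorem 3.1 this limit is $p>0$, a contradiction. ∎
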